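\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Con}{\mathtt{Con}}

\title{Gradient Descent with Few Distinct Nonnegative Stepsizes:\\
Multiple Concatenation and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent on smooth convex functions of unrestricted dimension when the $n$ stepsizes are predetermined, nonnegative, and take at most $k$ distinct nonzero values. For $k=2$, the minimax constant is $(1+o(1))/(8n)$, both for the objective value and for the squared gradient norm of the last iterate. For all $n$ and $k$, both constants are at least $c\,2^{-k}/n$ with an absolute $c>0$. A new concatenation rule attains $(1+o(1))\,2^{-k-1}/n$ whenever $k\le(1-\delta)\ln n/\ln\ln n$ for a fixed $\delta>0$. In this range each additional stepsize therefore doubles the speed, up to one overall constant. The lower bound also covers the nearly periodic sequences of Zhang and Jiang. For the objective value, the new rule is optimal up to a factor $n^{o(1)}$ for every $k$.
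\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be convex and $L$-smooth, with a minimizer $x_\star$ and minimum $f_\star$. After rescaling we may take $L=1$. Gradient descent with the stepsize schedule (SS) $h=[h_0,\dots,h_{n-1}]\in\R^n_+$ is the iteration
\begin{equation}\label{eq:gd}
x_{i+1}=x_i-h_i\nabla f(x_i),\qquad i=0,\dots,n-1.
\end{equation}
The SS is chosen before $f$. Its worst-case constants are
\[
\cR(h)=\sup\frac{f(x_n)-f_\star}{\frac12\|x_0-x_\star\|^2},\qquad
\cG(h)=\sup\frac{\frac12\|\nabla f(x_n)\|^2}{f(x_0)-f_\star},
\]
where the suprema run over all $d$, $f$, $x_\star$ and $x_0$ with a nonzero denominator.

With one repeated stepsize, the best value of either constant is $(1+o(1))/(4n)$ \cite{DT,Kim,RGP}. Grimmer \cite{Gri} improved the leading factor for the objective by periodic long steps, on functions with a bounded sublevel set. The silver SS of Altschuler and Parrilo \cite{AP} reaches the order $n^{-\varrho}$, where $\varrho=\log_2(1+\sqrt2)$, and uses $\log_2(n+1)$ distinct values. Zhang and Jiang \cite{ZJ} and Grimmer, Shu and Wang \cite{GSW} obtained this order for every $n$ and both metrics by joining two SSs with one new step. Liu et al.\ \cite{LCJW} analyzed the resulting recursions. On the side of lower bounds, the work of Ma and Chen \cite{MC}, Jung, Cho and Yun \cite{JCY}, and Ye and Liu \cite{YL} led to the theorem of Jeong and Hong \cite[Theorem 1.1]{JH}: for an absolute $c>0$, every SS of length $n\ge1$ satisfies
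\begin{equation}\label{eq:JH}
\cR(h)\ge c\,n^{-\varrho}.
\end{equation}

Our question comes from the dynamic sequences of Zhang and Jiang \cite[Sections 4.4 and 5.3]{ZJ}, which extend those of \cite{TV,RGP}. These sequences repeat a primitive block $h_b\in\R^m_+$ and separate its copies by long steps that converge to a single value. Their average stepsize tends to $2(\mathbf 1^Th_b+1)/(m+1)$. One additional value thus buys a factor of two. Could it buy more, if the long steps were spaced irregularly and no concatenation certificate were required? The bound \eqref{eq:JH} does not decide this, because these sequences have rates of order $1/n$.

Let $\cR(n,k)$ and $\cG(n,k)$ be the infima of $\cR(h)$ and $\cG(h)$ over all $h\in\R^n_+$ with at most $k$ distinct nonzero entries. The values and their arrangement are arbitrary and may depend on $n$. We first show that any number of copies of a primitive SS can be joined using a single new value (Theorem~\ref{thm:con}). Nesting this rule gives both constants the upper bound $(1+o(1))/(2^{k+1}n)$ for $k\le(1-\delta)\ln n/\ln\ln n$. We then prove three lower bounds.
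\begin{itemize}
\item For two values, $\cR(n,2)$ and $\cG(n,2)$ are at least $1/(8n+1)$, which is asymptotically exact (Theorem~\ref{thm:two}).
\item For all $n$ and $k$, both constants are at least $c\,2^{-k}/n$ with an absolute $c>0$ (Theorem~\ref{thm:k}). For large $n$, the same holds for every bounded nonnegative sequence with at most $k$ limit points.
\item For the objective value, nested concatenation is optimal up to a factor $n^{o(1)}$, uniformly in $k$ (Theorem~\ref{thm:all}). This covers the whole passage from constant stepsizes to the silver SS.
\end{itemize}
We are not aware of earlier bounds on these minimax values that depend on $k\ge2$.

Our hard functions change direction at selected long steps, as in \cite{MC,JCY}. We also use the idea of Ye and Liu \cite{YL} of bending a trajectory along a shifted circle, constructed backward in time. For long steps of size $\tau$, a quarter turn loses a factor $1+O(1/\ln\tau)$ (see also \cite{JH}), and these losses are not summable over $\tau=2,4,8,\dots$. We therefore turn only as far as the irregularity of the spacing requires. Irregular spacing also helps the adversary, through the arithmetic--geometric mean inequality, and the net loss drops to the summable $O((\ln\tau)^{-4/3})$. A stability estimate plays a related role near the silver proportions in \cite{JH}.

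Section~\ref{sec:pre} introduces the tools, and Section~\ref{sec:con} the concatenation rule. Sections~\ref{sec:two}--\ref{sec:all} prove the three lower bounds. Section~\ref{sec:cmp} compares constants, and Section~\ref{sec:end} lists what remains open.

\paragraph{Notation.}
SSs may be empty, and brackets denote concatenation. The \emph{weight} of an SS is $A(h)=1+\sum_ih_i$. We write $N=n+1$, $t_+=\max\{t,0\}$, $g_i=\nabla f(x_i)$ and $f_i=f(x_i)$.

\section{Primitive SSs and Links}\label{sec:pre}
\subsection{Preliminaries}
It is convenient to use the variables
\[
z_i=x_i-g_i,\qquad F_i=f_i-\tfrac12\|g_i\|^2,\qquad \ell_i(z)=F_i+\ip{g_i}{z-z_i}.
\]
The interpolation inequality for $1$-smooth convex functions \cite{THG} then reads
\begin{equation}\label{eq:int}
F_j\ge\ell_i(z_j).
\end{equation}
The following standard converse produces our hard functions.

\begin{lemma}\label{lem:real}
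Let finitely many triples $(x_i,g_i,F_i)$ satisfy $F_j\ge\max\{0,\ell_i(z_j)\}$ and $\ell_i(0)\le0$ for all $i,j$. Then some convex $1$-smooth $f$ has its minimum $0$ at the origin and satisfies $\nabla f(x_i)=g_i$ and $f(x_i)=F_i+\frac12\|g_i\|^2$.
\end{lemma}
\begin{proof}
The function $F=\max\{0,\max_i\ell_i\}$ has $F(0)=0$, $F(z_i)=F_i$ and $g_i\in\partial F(z_i)$. Its proximal map therefore sends $x_i$ to $z_i$. Take its Moreau envelope $f(x)=\min_z\{F(z)+\frac12\|x-z\|^2\}$.
\end{proof}

The Huber functions in \cite[Sections 2.2 and 5]{ZJ} and the function $x^2/2$ give, for every $h\in\R^n_+$,
\begin{equation}\label{eq:basic}
\min\{\cR(h),\cG(h)\}\ge\max\Big\{\frac1{2A(h)-1},\ \prod_i(h_i-1)^2\Big\}.
\end{equation}

\begin{definition}[Primitive SS \cite{ZJ}]
An SS $h\in\R^n_+$ of weight $A$ is \emph{primitive} if every trajectory of \eqref{eq:gd} satisfies
\begin{equation}\label{eq:prim}
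P(h):=\sum_{i<n}h_i(f_i-f_n)-\frac12\sum_{i<n}h_i(h_i-1)\|g_i\|^2-\frac{A(A-1)}2\|g_n\|^2\ge0.
\end{equation}
\end{definition}
This is the definition in \cite[Section 2.2]{ZJ}, with $\|x_0-x_\star\|^2-\|x_n-x_\star\|^2$ expanded along \eqref{eq:gd}. The empty SS is primitive.

\begin{lemma}\label{lem:prim}
Let $h\in\R^n_+$ be primitive with weight $A$. For any point $x$, put $z=x-\nabla f(x)$ and $F=f(x)-\frac12\|\nabla f(x)\|^2$. Then
\begin{equation}\label{eq:block}
\tfrac12\|z_n-z\|^2\le\tfrac12\|x_0-z\|^2-A(F_n-F)-\tfrac12A^2\|g_n\|^2 .
\end{equation}
Moreover, $\cR(h)=\cG(h)=1/(2A-1)$.
\end{lemma}
The value of $\cR(h)$ is from \cite[Section 2.2]{ZJ}. The rest is proved in Appendix~\ref{app}; compare the properties of $s$-composable SSs in \cite{GSW}.

\subsection{Links}
A link is a piece of a hard instance that passes a displacement from one direction to an orthogonal one. It plays the role of the local hard functions in \cite{JCY,YL}.

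\begin{definition}[Link]
A \emph{link with gain} $\Gamma>0$ for an SS $p=[p_0,\dots,p_m]$ consists of a Euclidean space $E$, orthonormal vectors $e,e'\in E$, a number $s\ge0$, and triples $(x_i,g_i,F_i)$, $0\le i\le m$, with $x_0=e$ and $x_{i+1}=x_i-p_ig_i$. We require, for all $0\le i,j\le m$,
\begin{itemize}
\item[(L1)] $F_j\ge\max\{0,\ell_i(z_j)\}$;
\item[(L2)] $x_{m+1}=(s+\Gamma)e'$;
\item[(L3)] $0\le\ip{z_j}{e}\le1$ and $\ip{z_j}{e'}\le s$;
\item[(L4)] $\ell_i(te)\le0$ for $t\le0$, and $\ell_i(te')\le0$ for $s\le t\le s+\Gamma$.
\end{itemize}
An SS \emph{has gain} $\Gamma$ if it is a concatenation of SSs with links whose gains multiply to $\Gamma$. The empty SS has gain $1$.
\end{definition}

\begin{lemma}[Chaining]\label{lem:chain}
Suppose $p$ has gain $\Gamma$. For all SSs $u,v$ and all $c>0$,
\[
\cR([p,v])\ge\frac{\Gamma^2}{2A(v)-1},\qquad
\cG([u,1+c,p,v])\ge\frac1{2A(u)-1}\Big(\frac{c\,\Gamma}{A(v)}\Big)^2 .
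\]
\end{lemma}
\begin{proof}
Number the links $\alpha=1,\dots,q$. Choose orthonormal vectors $e_1,\dots,e_{q+1}$. Embed the space $E_\alpha$ of link $\alpha$ so that $(e,e')=(e_\alpha,e_{\alpha+1})$ and its remaining directions are orthogonal to everything else. Given $X_1>0$, put
\[
o_1=0,\qquad X_{\alpha+1}=\Gamma_\alpha X_\alpha,\qquad o_{\alpha+1}=o_\alpha+X_\alpha s_\alpha e_{\alpha+1}.
\]
Replace each triple of link $\alpha$ by $(o_\alpha+X_\alpha x_i,X_\alpha g_i,X_\alpha^2F_i)$. By (L2), the pieces form one trajectory, which ends at $o_{q+1}+X_{q+1}e_{q+1}$. Continue it along $v$ with the constant gradient $\delta e_{q+1}$ and the affine function $\delta\ip{e_{q+1}}{z-o_{q+1}}$, where $0<\delta\le X_{q+1}/A(v)$. After normalization, this last piece satisfies (L1) and the conditions involving $e$ in (L3) and (L4), with $E_{q+1}=\R e_{q+1}$.

The affine functions of piece $\alpha$ depend only on the projection of $(z-o_\alpha)/X_\alpha$ onto $E_\alpha$. For the origin and for the points $z_j$ of earlier pieces, this projection is $te_\alpha$ with $t\le0$, by (L3). For the points $z_j$ of later pieces it is $te_{\alpha+1}$ with $s_\alpha\le t\le s_\alpha+\Gamma_\alpha$. By (L4), the affine functions are nonpositive in both cases, so Lemma~\ref{lem:real} applies. With $X_1=1$ and $\delta=\Gamma/(2A(v)-1)$, the final value is
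\[
\delta(\Gamma-A(v)\delta)+\frac{\delta^2}2=\frac{\Gamma^2}{2(2A(v)-1)} .
\]
This is the first bound.

For the second, start at $-A(u)e_1$ and run $[u,1+c]$ with the gradient $-e_1$ and the affine function $-\ip{e_1}{z}$. This leads to $ce_1$, so take $X_1=c$ and $\delta=c\Gamma/A(v)$. The new points $z_j$ are nonpositive multiples of $e_1$, and all later ones have a nonnegative $e_1$-coordinate. Hence Lemma~\ref{lem:real} still applies. The initial gap is $A(u)-\frac12$, and the final gradient has norm $\delta$.
\end{proof}

If we \emph{mark} $q$ steps of an SS, the unmarked steps form $q+1$ possibly empty \emph{gaps}. A \emph{segment of type} $(A,c)$ is a gap of weight $A$ followed by a marked step $1+c$ with $c>0$.

\begin{example}[Straight link]\label{ex:straight}
Take a segment of type $(A,c)$ and $\theta\in(0,1]$. Put $u=1/(A+c)$ and $v=\theta u\sqrt{c/A}$. Use the constant gradient $g=ue-ve'$ and the affine function $\ip{g}{z}$. Each $z_j$ equals $(1-tu)e+tve'$ for some $t\in[1,A]$, so
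\begin{equation}\label{eq:straight}
F_j\ge cu^2-Av^2=(1-\theta^2)cu^2 .
\end{equation}
The trajectory ends at $(A+c)ve'=\theta\sqrt{c/A}\,e'$. With $s=Av$ this is a link, and its gain is
\[
cv=\theta\,\frac{c}{A+c}\sqrt{\frac cA}.
\]
\end{example}

\section{Multiple Concatenation}\label{sec:con}
For an integer $r\ge2$, define $\zeta_r\in(0,1)$ and $\sigma_r$ by
\begin{equation}\label{eq:sigma}
\sigma_r=r+(r-1)\zeta_r,\qquad \zeta_r^{\,r-1}\sigma_r=1,
\end{equation}
and let $\sigma_1=1$. Since $\zeta_r=\sigma_r^{-1/(r-1)}\ge1-(\ln\sigma_r)/(r-1)$, we have
\begin{equation}\label{eq:sigmabound}
2r-1-\ln(2r)\le\sigma_r<2r.
\end{equation}

\begin{theorem}[Concatenation of $r$ copies]\label{thm:con}
Let $h$ be primitive, $r\ge2$ and $\beta=1+\zeta_rA(h)$. The SS $\Con_r(h)=[h,\beta,h,\dots,\beta,h]$ with $r$ copies of $h$ is primitive, and its weight is $\sigma_rA(h)$.
\end{theorem}

For $r=2$ this is $\mathtt{ConPP}(h,h)$ from \cite{ZJ}. For empty $h$ it is a constant SS, whose rates are known \cite{Kim,RGP}; see also \cite{GSW}.

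\begin{example}
We have $\zeta_3=1/2$ and $\sigma_3=4$. Two applications of $\Con_3$ to the empty SS give $[\frac32,\frac32,3,\frac32,\frac32,3,\frac32,\frac32]$, for which $\cR=\cG=1/31$.
\end{example}

Each application of the rule introduces at most one new value. This suggests the quantity
\[
V(n,k)=\max\{\sigma_{r_1}\cdots\sigma_{r_k}:\ r_j\in\{1,2,\dots\},\ r_1\cdots r_k\le n+1\}.
\]

\begin{corollary}\label{cor:upper}
For all $n,k\ge1$, both $\cR(n,k)$ and $\cG(n,k)$ are at most $1/(2V(n,k)-1)$. If $\delta>0$ is fixed and $k\le(1-\delta)\ln n/\ln\ln n$, then $V(n,k)=(1+o(1))2^kn$ as $n\to\infty$.
\end{corollary}
\begin{proof}
Apply $\Con_{r_1},\dots,\Con_{r_k}$ to the empty SS, skipping any $r_j=1$. The result has $r_1\cdots r_k-1$ steps. Append zeros and use Lemma~\ref{lem:prim}.

For the second claim, let $r=\lfloor N^{1/k}\rfloor$. We can choose $r_j\in\{r,r+1\}$ with product between $Nr/(r+1)$ and $N$. Then \eqref{eq:sigmabound} gives
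\[
1\ge\frac{V(n,k)}{2^kN}\ge\frac r{r+1}\Big(1-\frac{1+\ln(2r)}{2r}\Big)^k .
\]
In the stated range $r\to\infty$ and $k\ln r/r\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:con}}
Write $A=A(h)$, $\zeta=\zeta_r$ and $s=1/\zeta$. The weight of $\Con_r(h)$ is $rA+(r-1)\zeta A=\sigma_rA$. In this proof, a subscript $a\in\{1,\dots,r\}$ refers to the last iterate of the $a$-th copy of $h$. Put $\phi_a=AF_a$ and $\gamma_a=\frac12A^2\|g_a\|^2$. Expanding \eqref{eq:prim} shows that $P(\Con_r(h))$ is the sum of the nonnegative quantities $P(h)$ of the $r$ copies and
\begin{equation}\label{eq:target}
\sum_{a<r}\big[(1+\zeta)(\phi_a-\phi_r)+(1-\zeta^2)\gamma_a\big]-(\sigma_r^2-1)\gamma_r .
\end{equation}
It remains to prove that \eqref{eq:target} is nonnegative.

Copy $a+1$ starts at $z_a-\zeta Ag_a$. By \eqref{eq:int}, for every $b$,
\[
\tfrac12\|z_a-\zeta Ag_a-z_b\|^2\le\tfrac12\|z_a-z_b\|^2-\zeta(\phi_a-\phi_b)+\zeta^2\gamma_a .
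\]
Combining this with \eqref{eq:block} for copy $a+1$ gives
\[
\tfrac12\|z_{a+1}-z_b\|^2-\tfrac12\|z_a-z_b\|^2\le(1+\zeta)\phi_b+\xi_a,
\qquad \xi_a:=\zeta^2\gamma_a-\gamma_{a+1}-\zeta\phi_a-\phi_{a+1}.
\]
For $i<j$, sum this over $i\le a<j$ and $b\in\{i,j\}$. The distances cancel, and we obtain
\[
I_{ij}:=(1+\zeta)(j-i)(\phi_i+\phi_j)+2\sum_{a=i}^{j-1}\xi_a\ge0 .
\]

We now choose multipliers. Let $y_a=\frac12(s-1)^2s^{2a-2}$. For $0\le a\le r-2$, let $m_a$ be the weighted mean of $y_{a+1},\dots,y_{r-1}$ in which $y_b$ has weight $r-b$. Set $m_{r-1}=m_{r-2}$. Then
\begin{equation}\label{eq:mean}
(r-a+1)m_{a-1}=(r-a-1)m_a+2y_a,\qquad 1\le a\le r-1 .
\end{equation}
By \eqref{eq:sigma} we have $s^r=rs+r-1$, and therefore
\[
m_0=\frac{s^{2r}-1-r(s^2-1)}{r(r-1)(s+1)^2}=1 .
\]
Since $y_b$ increases with $b$, we have $m_a\ge m_{a-1}$. We also have $m_a\le s^2m_{a-1}$. This is clear for $a=r-1$. For $a\le r-2$, the numbers $s^{-2}m_a$ and $m_{a-1}$ are means of $y_a,\dots,y_{r-1}$ with weights $r-1-b$ and $r-b$, and the ratio of these weights decreases with $b$. Consequently the numbers
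\[
l_a=\tfrac12(m_a-m_{a-1}),\qquad t_a=\tfrac12(s^{2a}-m_a)
\]
are nonnegative, and $t_0=0$.

Consider $\sum_{a=1}^{r-1}(t_aI_{a,a+1}+l_aI_{ar})\ge0$. The coefficient of $\xi_a$ is $2(t_a+l_1+\dots+l_a)=s^{2a}-1$. Hence $\gamma_a$ has coefficient $1-\zeta^2$ for $a<r$, and $\gamma_r$ has coefficient $1-s^{2r-2}=1-\sigma_r^2$. By \eqref{eq:mean},
\[
t_{a-1}+t_a+(r-a)l_a=\tfrac12(s^{2a-2}+s^{2a})-y_a=s^{2a-1}.
\]
So for $a<r$ the coefficient of $\phi_a$ is
\[
(1+\zeta)s^{2a-1}-\zeta(s^{2a}-1)-(s^{2a-2}-1)=1+\zeta .
\]
Neither $I_{ij}$ nor \eqref{eq:target} changes when a constant is added to all $\phi_a$, so the coefficients of $\phi_r$ agree as well. The combination therefore equals \eqref{eq:target}.\qed

\section{The Exact Constant for Two Stepsizes}\label{sec:two}
\begin{theorem}[Two values]\label{thm:two}
If $h\in\R^n_+$ has at most two distinct nonzero entries, then $\min\{\cR(h),\cG(h)\}\ge1/(8n+1)$. Consequently,
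\[
\lim_{n\to\infty}n\,\cR(n,2)=\lim_{n\to\infty}n\,\cG(n,2)=\frac18 .
\]
\end{theorem}

The straight link is not strong enough when the short stepsize is close to $2$. Such a step, however, allows the gradient to turn by a right angle while losing almost none of its norm.

\begin{lemma}[Corner link]\label{lem:corner}
Let $b>0$, and take a segment of type $(A,c)$ whose gap is empty or ends with a step $1+b$. Let $y=(A-1)/\sqrt b$, and let $w>0$ solve $w-c/w=y$. Then the segment has a link with gain $c/(w+1/w)$.
\end{lemma}
\begin{proof}
We use coordinates in the basis $(e,e')$, start at $x_0=(w+1/w,0)$, and rescale at the end. Let the gap have $m$ steps. Use the gradient $g=(1,1/w)/\sqrt b$ at $x_0,\dots,x_{m-1}$, and let $g_m=(1/w,-1)$. Then $\ip{g}{g_m}=0$ and $b\|g\|^2=\|g_m\|^2$. With $s=c/w^2$ we get
\[
z_m=x_0-(A-1)g-g_m=(c/w,s),\qquad x_{m+1}=z_m-cg_m=(0,s+c).
\]
Choose $F_i$ so that $\ell_i(z)=\ip{g_i}{z-z_m}$. In particular $\ell_i(z_m)=F_m=0$.

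For $j<m$ we have $z_j=z_m+g_m+tg$ with $b\le t\le A-1$. Thus $F_j=t\|g\|^2\ge\|g_m\|^2=\ell_m(z_j)$, which gives (L1). The second coordinate of $z_j$ is at most $s-1+y/w\le s$. The first coordinates of all $z_j$ lie between $c/w$ and $w+1/w$. This gives (L3).

For (L4), note that $\ip{g_m}{z_m}=0$, so $\ell_m(te)=t/w$ and $\ell_m(te')=-t$. For $i<m$, the function $\ell_i$ increases in both coordinates and vanishes at $z_m$ and at $x_{m+1}$. It is therefore nonpositive at $te$ for $t\le0$ and at $te'$ for $t\le s+c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Deleting zero steps does not change the last iterate, so assume there are none. By \eqref{eq:basic}, we may also assume that $\sum_ih_i>4n$ and that some step is smaller than $2$. Then $h$ consists of $q\ge1$ steps $1+c$ and $p=n-q$ steps $1+b$, where
\begin{equation}\label{eq:excess}
-1<b<1,\qquad c>3,\qquad \frac pq<\frac{c-3}{3-b}.
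\end{equation}
Mark the long steps, and let $A_0,\dots,A_q\le2n+1$ be the weights of the gaps. Any $q$ of them have mean at most $\bar A=1+(1+b)p/q$. We will find a decreasing log-convex function $\gamma$ on $[1,\infty)$ such that a segment with gap weight $A$ has gain at least $\gamma(A)$, and
\begin{equation}\label{eq:gamma}
\gamma(A)\le c/A,\qquad \gamma(\bar A)\ge1 .
\end{equation}
Lemma~\ref{lem:chain} and Jensen's inequality then give
\[
\cR(h)\ge\frac{\prod_{\alpha<q}\gamma(A_\alpha)^2}{2A_q-1}\ge\frac1{4n+1},\qquad
\cG(h)\ge\frac{\prod_{\alpha>0}\gamma(A_\alpha)^2}{2A_0-1}\ge\frac1{4n+1}.
\]

If $b\le1/4$, use straight links and $\gamma(A)=\frac c{A+c}\sqrt{c/A}\le c/A$. By \eqref{eq:excess}, $\bar A\le1+\frac5{11}(c-3)\le\frac5{11}c$. Hence $\gamma(\bar A)^2\ge1331/1280$.

If $b>1/4$, use corner links and $\gamma(A)=c^2/((1+c)w)$, with $y$ and $w$ as in Lemma~\ref{lem:corner}. This is at most the gain because $w\ge\sqrt c$. It is decreasing and log-convex because $\ln w=\frac12\ln c+\operatorname{arsinh}(y/(2\sqrt c))$. The first part of \eqref{eq:gamma} follows from
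\[
(1+1/c)w=y+c/w+w/c\ge y+2\ge A .
\]
For the second part, observe that
\[
\sqrt b\,(3-b)-(1+b)=(1-\sqrt b)(b+2\sqrt b-1)\ge0 .
\]
With \eqref{eq:excess}, this shows that $y\le c-3$ at $A=\bar A$. Since $(c-1)-c/(c-1)\ge c-3$, we get $w\le c-1$ there, and so $\gamma(\bar A)\ge1$.

The limits follow from Corollary~\ref{cor:upper}.
\end{proof}

\section{The Doubling Law for $k$ Stepsizes}\label{sec:k}
We allow the values to be slightly perturbed, so that nearly periodic sequences are included.

\begin{theorem}[$k$ values]\label{thm:k}
There is an absolute $c_0>0$ with the following property. Let $n,k\ge1$ and $h\in\R^n_+$. Suppose that, apart from entries with total sum at most $n$, the entries of $h$ lie in a union of $k$ intervals of length $1/k$. Then
\[
\min\{\cR(h),\cG(h)\}\ge\frac{c_0}{2^kn}.
\]
In particular, $\cR(n,k)$ and $\cG(n,k)$ are at least $c_02^{-k}/n$.
\end{theorem}

\begin{corollary}[Dynamic SSs]\label{cor:dyn}
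Suppose a bounded nonnegative sequence has at most $k$ limit points. For all large $n$, its first $n$ terms form an SS $h$ with $\min\{\cR(h),\cG(h)\}\ge c_02^{-k}/n$.
\end{corollary}
\begin{proof}
All but finitely many terms lie within $1/(2k)$ of a limit point.
\end{proof}

The theorem rests on the next estimate. Roughly, it says that $q$ long steps of size at least $\tau$ are of no use unless the gaps have total weight nearly $q\tau$.

\begin{proposition}\label{prop:level}
There are absolute constants $\tau_0\ge3$ and $C>0$ such that $\epsilon(\tau):=C(\ln\tau)^{-4/3}\le1/2$ for $\tau\ge\tau_0$, and the following holds. Let $\tau\ge\tau_0$, and mark $q\ge1$ steps of $h\in\R^n_+$, each of size at least $1+\tau$. If the total weight $M$ of the gaps is at most $(1-\epsilon(\tau))q\tau$, then
\[
\min\{\cR(h),\cG(h)\}\ge\frac{\exp(-16)}{2M}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:k}}
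Write the intervals as $[v_j,v_j+1/k]$ with $0\le v_1\le\dots\le v_k$. Put the excluded entries in class $0$, and put each other entry in a class $j\ge1$ whose interval contains it. Define
\[
M_0=2N,\qquad M_j=M_{j-1}+\sum_{i\text{ in class }j}(h_i-1)_+,
\]
\[
\mu_0=\tau_0+2,\qquad \mu_j=(1+1/k)\big(2+2\epsilon(2^j\tau_0)\big)\mu_{j-1}.
\]
Since $\sum_j\epsilon(2^j\tau_0)<\infty$, the ratio $\mu_k/2^k$ is bounded by an absolute constant. It therefore suffices to refute
\begin{equation}\label{eq:contra}
\min\{\cR(h),\cG(h)\}<\frac{\exp(-16)}{2\mu_kN}.
\end{equation}

Assume \eqref{eq:contra}. We show by induction that $M_j\le\mu_jN$, which is clear for $j=0$. If $v_j\le\mu_j-2$, then $M_j\le2N+v_jN\le\mu_jN$. Otherwise $\tau=v_j-1\ge2^j\tau_0$. Mark the $q$ steps in classes $j,\dots,k$; if there are none, then $M_j=M_{j-1}$. The gaps have total weight at most $M_{j-1}\le\mu_kN$. By Proposition~\ref{prop:level} and \eqref{eq:contra},
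\[
q\tau<\frac{M_{j-1}}{1-\epsilon(\tau)}\le(1+2\epsilon(\tau))M_{j-1}.
\]
Hence $M_j\le M_{j-1}+(1+1/k)q\tau\le\mu_jN$.

In particular $A(h)\le M_k\le\mu_kN$, and \eqref{eq:basic} contradicts \eqref{eq:contra}.\qed

\subsection{Proof of Proposition~\ref{prop:level}}
We begin with a version of the backward construction in \cite[Lemma 3.1]{YL} that has an adjustable turning angle.

\begin{lemma}[Partial turn]\label{lem:turn}
Let $p\in\R^m_+$ have weight $A$, and let $w\in[0,1]$. There are $x_i,g_i\in\R^2$, $0\le i\le m$, with $x_{i+1}=x_i-p_ig_i$ for $i<m$ and $x_m=g_m$, such that for all $i,j$:
\begin{itemize}
\item[(a)] $x_0$, $g_i$ and $z_i=x_i-g_i$ have nonnegative coordinates;
\item[(b)] $1\le\|g_i\|\le1+w$ and $\ip{g_j}{z_j}\ge\max\{\|z_j\|,\ip{g_i}{z_j}\}$;
\item[(c)] $A\le\|x_0\|\le(1+w)A$;
\item[(d)] the cosine of the angle between $x_0$ and $g_m$ is at most $w+(1+w^2\ln^2A)^{-1/2}$.
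\end{itemize}
\end{lemma}
\begin{proof}
Put $o=(w,0)$ and $y_m=u_m=(0,1)$. For $i=m-1,\dots,0$, define
\[
u_i=\frac{y_{i+1}+p_io}{\|y_{i+1}+p_io\|},\qquad y_i=y_{i+1}+p_i(o+u_i).
\]
Let $g_i=o+u_i$ and $x_i=o+y_i$. Then $y_i$ is a positive multiple of $u_i$, and $\|y_i\|\ge\|y_{i+1}\|+p_i$ for $i<m$. So $z_i=(\|y_i\|-1)u_i$ with a nonnegative coefficient, which gives (a) and (b). Part (c) follows from $\|x_0\|\ge\|y_0\|$ and $x_0=g_m+\sum_ip_ig_i$.

Let $T_i=1+\sum_{j\ge i}p_j$. The second coordinate of $y_i$ lies in $[1,T_i]$. As $y_i$ is parallel to $y_{i+1}+p_io$, the ratio of the first coordinate to the second grows by at least $wp_i/T_{i+1}\ge w\ln(T_i/T_{i+1})$ from $y_{i+1}$ to $y_i$. This ratio is thus at least $w\ln A$ for $y_0$, and also for $x_0$. Since $g_m=(w,1)$, part (d) follows.
\end{proof}

Fix $\tau$ and write $\Lambda=\ln\tau$. For a segment of type $(A,c)$ with $c\ge\tau$, put
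\[
\xi=\ln(A/\tau),\qquad \chi=\ln(c/\tau),\qquad \Delta=|\xi|+\chi .
\]
Call the segment \emph{regular} if $\Delta\le20$. If a list of segments has gain $\Gamma$, define its \emph{surplus} as
\[
\ln\Gamma-\sum_\alpha(1-A_\alpha/\tau).
\]
Surpluses add under concatenation. The inequalities $\ln(1+t)\le t$ and $\exp\xi\ge2\xi$, used for $\xi\le0$ and $\xi>0$ respectively, give
\begin{equation}\label{eq:elem}
\exp\xi-1-\xi/2-\ln(1+\exp\xi)\ge|\xi|/2-2 .
\end{equation}
By Example~\ref{ex:straight}, it follows that
\begin{equation}\label{eq:surplus}
\text{a straight link has surplus at least }\Delta/2-2+\ln\theta .
\end{equation}

\begin{lemma}\label{lem:run}
There is an absolute $C$ such that, for all $\tau$ above an absolute constant, any list of $q$ regular segments has a gain with surplus at least $-8-Cq\Lambda^{-4/3}$.
\end{lemma}
\begin{proof}
For $q\le2$, use \eqref{eq:surplus}. Otherwise number the segments $0,\dots,m+1$, where $m\ge1$. We construct a single link for the whole list, with $\ell_i(z)=\ip{g_i}{z}$ and hence $F_i=\ip{g_i}{z_i}$.

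\emph{Step 1: the trajectory.}
Segment $\alpha$ starts at $X_\alpha e_\alpha$, where $e_\alpha$ is a unit vector, $X_\alpha>0$ and $X_0=1$. It lies in the plane $\Pi_\alpha$ spanned by $e_\alpha$ and a new unit vector orthogonal to all earlier planes. Its endpoint defines $X_{\alpha+1}$ and $e_{\alpha+1}$. The vectors $e_\alpha$ are no longer assumed orthogonal.

For $\alpha=0$ and $\alpha=m+1$, use the trajectory of Example~\ref{ex:straight} scaled by $X_\alpha$, with
\[
\theta_0^2=\tfrac14\min\{1,A_1/(A_0+c_0)\},\qquad\theta_{m+1}=\tfrac12 .
\]
For $1\le\alpha\le m$, use Lemma~\ref{lem:turn} on the gap with a parameter $w_\alpha\le\bar w:=\Lambda^{-2/3}/3$, chosen in Step~2. Scale that trajectory by $a_\alpha>0$ and place it isometrically in $\Pi_\alpha$ so that it starts at $X_\alpha e_\alpha$. The marked step then leads to $-c_\alpha$ times its last gradient. By parts (b) and (c) of the lemma,
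\begin{equation}\label{eq:scale}
\frac{X_\alpha}{(1+w_\alpha)A_\alpha}\le a_\alpha\le\frac{X_\alpha}{A_\alpha},\qquad
c_\alpha a_\alpha\le X_{\alpha+1}\le(1+w_\alpha)c_\alpha a_\alpha .
\end{equation}
It follows that
\begin{equation}\label{eq:ratio}
|\ln(a_{\alpha+1}/a_\alpha)|\le\Delta_\alpha+\Delta_{\alpha+1}+\bar w,\qquad 1\le\alpha<m .
\end{equation}
Within a segment $1\le\alpha\le m$, part (b) gives
\begin{equation}\label{eq:inner}
\|g_i\|\le(1+\bar w)a_\alpha,\qquad F_i\ge a_\alpha\|z_i\| .
\end{equation}
All ratios $A_\alpha/\tau$ and $c_\alpha/\tau$ lie between two positive absolute constants. So by \eqref{eq:straight} and \eqref{eq:scale} there is an absolute $B>0$, independent of the $w_\alpha$, such that in segment $0$
\begin{equation}\label{eq:outer}
\|g_i\|\le\exp(B)\,a_1,\qquad F_i\ge\exp(-B)\,a_1\|z_i\| ,
\end{equation}
and the same holds in segment $m+1$ with $a_m$ in place of $a_1$.

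\emph{Step 2: the angles.}
For $1\le\alpha\le m$, let
\[
\eta_\alpha=\Delta_{\alpha-1}+2\Delta_\alpha+\Delta_{\alpha+1}+3\bar w+B\,\mathbf 1_{\{\alpha=1\}}+B\,\mathbf 1_{\{\alpha=m\}} .
\]
Then $\Lambda^{-2/3}\le\eta_\alpha\le\bar\eta:=81+2B$. Choose an absolute $C_1$ with $1+C_1^2\eta/4\ge\exp(4\eta)$ on $[0,\bar\eta]$, and set
\[
w_\alpha=C_1\sqrt{\eta_\alpha}/\Lambda .
\]
For large $\tau$ we have $w_\alpha\le\bar w$ and $\ln A_\alpha\ge\Lambda/2$. Since $w_\alpha/\eta_\alpha\le C_1\Lambda^{-2/3}$, we also have $w_\alpha\le\eta_\alpha\exp(-2\bar\eta)$. Parts (a) and (d) of Lemma~\ref{lem:turn} now give
\begin{equation}\label{eq:angle}
|\ip{e_\alpha}{e_{\alpha+1}}|\le(\eta_\alpha+1)\exp(-2\eta_\alpha)\le\exp(-\eta_\alpha).
\end{equation}

\emph{Step 3: the link conditions.}
Condition (L1) holds within each segment, and in particular $F_j\ge0$. For $\alpha<\beta$, $y\in\Pi_\alpha$ and $y'\in\Pi_\beta$, the choice of the planes implies
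\begin{equation}\label{eq:markov}
\ip{y}{y'}=\ip{y}{e_{\alpha+1}}\,\ip{e_\beta}{y'}\prod_{\alpha<\nu<\beta}\ip{e_\nu}{e_{\nu+1}} .
\end{equation}
We must check that $\ip{g_i}{z_j}\le F_j$ when one index belongs to segment $\alpha$ and the other to segment $\beta$.

Suppose first that $\beta\ge\alpha+2$. By \eqref{eq:angle} and \eqref{eq:markov},
\[
\ip{g_i}{z_j}\le\|g_i\|\,\|z_j\|\exp\Big(-\sum_{\alpha<\nu<\beta}\eta_\nu\Big).
\]
By \eqref{eq:ratio}--\eqref{eq:outer}, we have $\|g_i\|\,\|z_j\|\le\exp(K)F_j$, where
\[
K=\bar w+B\,\mathbf 1_{\{\alpha=0\}}+B\,\mathbf 1_{\{\beta=m+1\}}+\sum_{\nu=\alpha}^{\beta-1}(\Delta_\nu+\Delta_{\nu+1}+\bar w)
\le\sum_{\alpha<\nu<\beta}\eta_\nu .
\]
This proves the inequality.

Now suppose that $\beta=\alpha+1$. Every gradient and every point $z_j$ of segment $\beta$ has a nonnegative inner product with $e_\beta$. For those of segment $\alpha$ the inner product is nonpositive, except for the points $z_j$ of segment $0$. So $\ip{g_i}{z_j}\le0$ unless $j$ belongs to segment $0$ and $i$ to segment $1$. In that case take $u,v$ from Example~\ref{ex:straight} for segment $0$. By \eqref{eq:scale}, \eqref{eq:inner} and \eqref{eq:straight},
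\[
\ip{g_i}{z_j}\le\frac{2X_1}{A_1}A_0v=\frac{2\theta_0^2c_0u}{A_1}\le\frac{c_0u^2}2\le F_j .
\]
Here $c_0$ is the parameter of segment $0$. This proves (L1).

Take $e=e_0$ and $e'=e_{m+2}$. Since $e_1\perp e_0$, all planes after $\Pi_0$ are orthogonal to $e$. All planes before $\Pi_{m+1}$ are orthogonal to $e'$. Hence (L2)--(L4) follow from Example~\ref{ex:straight}, with $s$ and $\Gamma$ equal to $X_{m+1}$ times those of the last straight link.

\emph{Step 4: the surplus.}
Assign the factor $X_{\alpha+1}/X_\alpha$ of the gain to segment $\alpha\le m$. By \eqref{eq:surplus}, segment $m+1$ contributes at least $-3$ to the surplus. Next,
\[
\ln X_1=\ln\theta_0+\frac{\chi_0-\xi_0}2\ge-\ln2-\frac{\Delta_1+\xi_0+\ln(1+\exp\xi_0)}2 ,
\]
so by \eqref{eq:elem} segment $0$ contributes at least $-3-\Delta_1/2$. By \eqref{eq:scale}, a segment $1\le\alpha\le m$ contributes at least $\psi_\alpha-w_\alpha$, where
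\[
\psi_\alpha=\chi_\alpha+\exp\xi_\alpha-1-\xi_\alpha .
\]
We have $\psi_\alpha\ge\Delta_\alpha-1$. Since $\Delta_\alpha\le20$, we also have $\psi_\alpha\ge\kappa\Delta_\alpha^2$ for an absolute $\kappa>0$. Using half of $\psi_1$ against $\Delta_1/2$, we find that the surplus is at least
\[
-7+\sum_{\alpha=1}^m(\kappa\Delta_\alpha^2/2-w_\alpha).
\]
Bound $w_1$ and $w_m$ by $1/2$, and bound the other $w_\alpha$ by subadditivity of the square root. This gives
\[
\sum_{\alpha=1}^mw_\alpha\le1+\sum_{\alpha=1}^m\big(4C_1\sqrt{\Delta_\alpha}/\Lambda+C_1\Lambda^{-4/3}\big).
\]
Young's inequality with exponents $4$ and $4/3$ yields $4C_1\sqrt\Delta/\Lambda\le\kappa\Delta^2/2+O(\Lambda^{-4/3})$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Consider any list of at most $q$ consecutive segments of $h$. Apply Lemma~\ref{lem:run} to each maximal run of regular segments. Give each irregular segment a straight link with $\theta=1$; by \eqref{eq:surplus}, its surplus is at least $8$. The number of runs exceeds the number of irregular segments by at most one. So the list has surplus at least $-8-q\epsilon(\tau)$.

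Let $A_0,\dots,A_q$ be the weights of the gaps. For $\cR$, use all $q$ segments. Their gain satisfies
\[
\ln\Gamma\ge q-M/\tau-8-q\epsilon(\tau)\ge-8 .
\]
For $\cG$, omit the first segment, whose marked step is $1+c$ with $c\ge\tau$. Since $\ln(c/A_q)\ge1-A_q/\tau$, the same computation gives $\ln(c\Gamma/A_q)\ge-8$. Both bounds now follow from Lemma~\ref{lem:chain}.
\end{proof}

\section{From Constant Stepsizes to the Silver SS}\label{sec:all}
When $k$ is proportional to $\ln n$, the horizon is too short for each value to provide a full factor of two. For the objective value, multiple concatenation still has the optimal exponent.

\begin{theorem}[All $k$]\label{thm:all}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $n,k\ge1$,
\[
\frac{c_\varepsilon\,n^{-\varepsilon}}{V(n,k)}\le\cR(n,k)\le\frac1{2V(n,k)-1}.
\]
\end{theorem}

In particular, the silver exponent requires essentially as many values as the silver SS uses.

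\begin{corollary}
For every $\delta\in(0,1)$ there are $c,\delta'>0$ such that $\cR(n,k)\ge c\,n^{-\varrho+\delta'}$ whenever $k\le(1-\delta)\log_2(n+1)$.
\end{corollary}
\begin{proof}
We have $\sigma_2=2^\varrho$, $\sigma_3=4<3^\varrho$ and $\sigma_4<5.8<4^\varrho$. For $5\le r\le12$, evaluating the bound $\sigma_r\le r+(r-1)r^{-1/(r-1)}$ shows that $\sigma_r<r^\varrho$. For $r\ge13$ we have $\sigma_r<2r<r^\varrho$. Since $\log_r\sigma_r\to1$, it follows that $\varrho':=\sup_{r\ge3}\log_r\sigma_r<\varrho$. In the definition of $V(n,k)$, the factors $r_j=2$ have product at most $N^{1-\delta}$. Hence $V(n,k)\le N^{\varrho-\delta(\varrho-\varrho')}$, and Theorem~\ref{thm:all} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
Here a small fixed loss per marked step is affordable, so we can quote an existing hard instance.

\begin{lemma}[Ye and Liu {\cite[Lemma 2.4]{YL}}]\label{lem:YL}
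For every $\lambda>1$ there is $a\ge2$ with the following property. Mark $q\ge0$ steps of $h\in\R^n_+$, of sizes $b_1,\dots,b_q>2$, and let $s_1,\dots,s_{q+1}$ be the sums of the steps in the gaps. Then
\[
\cR(h)\ge\frac1{4(1+s_{q+1})}\prod_{i=1}^q\Big(\frac{b_i-2}{\lambda(a+s_i)}\Big)^2 .
\]
\end{lemma}

Fix $\lambda$ and $a$. The recursions in \cite{JCY,YL} split an SS at one step. We split at all occurrences of its largest value, which keeps the depth of the recursion at most $k$. For $r\ge2$ and $U_1,\dots,U_r>0$, define $J=J(U_1,\dots,U_r)$ and $d>0$ by
\begin{equation}\label{eq:J}
J=\sum_iU_i+(r-1)d,\qquad (d/\lambda)^{r-1}J=\prod_iU_i .
\end{equation}
For $p>1$, let $K_p=\max_{r\ge1}\sigma_rr^{-p}\ge1$. Lemma~\ref{lem:J} in the appendix shows that
\begin{equation}\label{eq:Jbound}
J(U_1,\dots,U_r)\le\lambda K_p\Big(\sum_iU_i^{1/p}\Big)^p .
\end{equation}

\begin{proposition}\label{prop:tree}
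For all $p>1$ and $n,k\ge1$, we have $\cR(n,k)\ge1/(16B)$, where $B=(1+\lambda)a(\lambda K_p)^kN^p$.
\end{proposition}
\begin{proof}
Let $h\in\R^n_+$ have at most $k$ distinct nonzero entries. Consider the path with vertices $0,\dots,n$. Give the vertex $n$ mass $B$, every other vertex mass $a$, and the edge $(i,i+1)$ mass $c_i=(h_i-2)_+$. For a subpath $I$, let $|I|$ be its number of vertices and $W(I)$ its total mass. Define
\[
\Phi(I)=\max\frac{\prod_{\text{deleted edges}}(c_i/\lambda)}{\prod_{\text{components }I'}W(I')},
\]
where the maximum is over all ways to delete edges of positive mass from $I$. A component whose steps sum to $s$ has mass at least $a+s$, and the component containing $n$ has mass at least $B$. For the whole path $I_*$, Lemma~\ref{lem:YL} therefore gives
\begin{equation}\label{eq:RPhi}
\cR(h)\ge B\,\Phi(I_*)^2/4 .
\end{equation}

Define $U(I)$ recursively. If $I$ has no edge of positive mass, put $U(I)=W(I)$. Otherwise delete all its edges of maximal mass $c$, obtaining $I_1,\dots,I_r$ in order, and put $U(I)=J(U(I_1),\dots,U(I_r))$. We claim that
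\begin{equation}\label{eq:claim}
\ln\big(W(I)\Phi(I)\big)\ge\Big(1+\frac{W(I)}t\Big)\ln\frac{W(I)}{U(I)}
\end{equation}
for every $t>0$ that bounds the edge masses of $I$ from above.

Deleting no edge shows that the left side is nonnegative. We may thus assume $W(I)>U(I)$, and then it suffices to treat $t=c$. Abbreviate the quantities of $I$ by $W,U,\Phi$ and those of $I_i$ by $W_i,U_i,\Phi_i$. We have $\Phi\ge(c/\lambda)^{r-1}\prod_i\Phi_i$. Induction and \eqref{eq:J} give
\[
\ln(W\Phi)\ge\ln\frac WU+\frac1c\Big[(r-1)c\ln\frac cd+\sum_iW_i\ln\frac{W_i}{U_i}\Big].
\]
By the log-sum inequality, the bracket is at least $W\ln(W/U)$. This proves \eqref{eq:claim}. Letting $t\to\infty$, we get $\Phi(I_*)\ge1/U(I_*)$.

It remains to bound $U(I_*)$. If $n\notin I$ and $I$ has at most $j$ distinct positive edge masses, then \eqref{eq:Jbound} and induction give $U(I)\le a(\lambda K_p)^j|I|^p$. For $n\in I$, we use $U_r\le J$ in \eqref{eq:J}. The arithmetic--geometric mean inequality then gives $(r-1)d\le\lambda\sum_{i<r}U_i$, so
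\[
J\le U_r+(1+\lambda)\sum_{i<r}U_i .
\]
By induction, $U(I)\le B+(1+\lambda)a(\lambda K_p)^k|I|^p$ whenever $n\in I$. Hence $U(I_*)\le2B$, and \eqref{eq:RPhi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The upper bound is Corollary~\ref{cor:upper}. If $k\ge\log_2N$, then $V(n,k)\ge(N/2)^\varrho$, and \eqref{eq:JH} gives the lower bound. If $k\le\varepsilon\log_2N$, it follows from $V(n,k)\ge\sigma_N\ge N$ and Theorem~\ref{thm:k}.

In the remaining range, take $\lambda=2^\varepsilon$, so that $\lambda^k\le N^\varepsilon$. The numbers $\sigma_r/r$ are below $2$ and tend to $2$. The least concave majorant of the points $(\ln r,\ln(\sigma_r/r))$, $r\ge1$, is therefore a polygonal line with infinitely many vertices and positive slopes. Choose consecutive vertices $r<r'$ with $r\le N^{1/k}<r'$, and let $p-1$ be the slope between them. Then $\sigma_r=K_pr^p$ and $\sigma_{r'}=K_p(r')^p$. Since $N^{1/k}\le2^{1/\varepsilon}$, only finitely many pairs $(r',p)$ occur.

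Some product of $k$ factors from $\{r,r'\}$ lies between $N/r'$ and $N$. Hence $V(n,k)\ge K_p^k(N/r')^p$, and Proposition~\ref{prop:tree} gives the lower bound.
\end{proof}

\section{Comparison with the Literature}\label{sec:cmp}
If a primitive block $h_b\in\R^m_+$ has $k-1$ distinct values, the dynamic sequences of \cite{ZJ} have at most $k$ limit points. At the ends of the periods, their constants are asymptotic to $C/n$ with $C=(m+1)/(4A(h_b))$. A silver block gives $C=\frac14(2\sqrt2-2)^{k-1}$. The block obtained from $k-1$ applications of $\Con_r$ gives $C=\frac14(r/\sigma_r)^{k-1}$, which tends to $2^{-k-1}$ as $r\to\infty$. The improvement is exponential in $k$, at the price of a longer period. By Corollary~\ref{cor:dyn}, no bounded nonnegative sequence with $k$ limit points improves on it by more than an absolute factor. Table~\ref{tab} lists the first cases.

\begin{table}[ht]
\centering
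\caption{The factor $C$ in the asymptotic bound $C/n$, for either metric. In the first row $k$ counts limit points; in the others it counts distinct nonzero stepsizes.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
& $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\midrule
Dynamic SS of \cite{ZJ} with a silver block & $0.25$ & $0.2071$ & $0.1716$ & $0.1421$\\
Multiple concatenation (Corollary~\ref{cor:upper}) & $0.25$ & $0.125$ & $0.0625$ & $0.03125$\\
Lower bound (\eqref{eq:basic}, Theorems~\ref{thm:two} and~\ref{thm:k}) & $0.25$ & $0.125$ & $c_0/8$ & $c_0/16$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
For predetermined nonnegative SSs, the factor of two in the dynamic concatenation of Zhang and Jiang reflects a limit of gradient descent itself. It is asymptotically exact for the second stepsize, and for $k$ stepsizes it is correct up to a constant independent of $k$.

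Several questions are not settled here. The constant in Theorem~\ref{thm:k} is very small, and we do not know whether $n\,\cR(n,k)\to2^{-k-1}$ for fixed $k\ge3$. We have proved the lower bound of Theorem~\ref{thm:all} only for the objective value, and we have not considered negative steps. Our results also leave open the conjecture of \cite{ZJ,GSW} that optimized pairwise concatenation is exactly minimax when the number of values is unrestricted.

\appendix
\section{Technical Lemmas}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:prim}]
By \eqref{eq:int}, $\ip{g_i}{x_i-z}\ge f_i-F+\frac12\|g_i\|^2$ for every $i$. Summing along \eqref{eq:gd} and using \eqref{eq:prim}, we obtain
\[
\tfrac12\|x_0-z\|^2-\tfrac12\|x_n-z\|^2\ge(A-1)(f_n-F)+\tfrac12A(A-1)\|g_n\|^2 .
\]
The case $i=n$ gives $\frac12\|x_n-z\|^2-\frac12\|z_n-z\|^2\ge f_n-F$. The sum of these two inequalities is \eqref{eq:block}.

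Write $a=\|g_0\|$ and $b=\|g_n\|$. Taking $x=x_n$ in \eqref{eq:block} gives $\|x_0-z_n\|\ge Ab$, so $\|z_0-z_n\|\ge(Ab-a)_+$. Taking $x=x_0$ then gives
\[
2A(F_0-F_n)\ge A^2b^2-a^2+(Ab-a)_+^2 .
\]
Recall that $f_0-f_n=F_0-F_n+(a^2-b^2)/2$. If $a\le Ab$, we get $f_0-f_n\ge(A-1)b^2+(a-b)^2/2$. If $a>Ab$, we get $f_0-f_n\ge(A-1)(b^2+a^2/A)/2$. In both cases $f_0-f_n\ge(A-1)b^2$. Since $f_n-f_\star\ge b^2/2$, it follows that $\cG(h)\le1/(2A-1)$. Equality holds by \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{lem:J}
Inequality \eqref{eq:Jbound} holds for all $\lambda>1$, $p>1$ and $r\ge2$.
\end{lemma}
\begin{proof}
Let $\nu=1/p$. By homogeneity, it suffices to bound $J$ on the compact set where $U_i\ge0$ and $\sum_iU_i^\nu=1$. The function $J$ extends continuously to its boundary, where $d=0$ and $J=\sum_iU_i\le1$.

Consider an interior maximizer. Differentiating \eqref{eq:J} gives $\partial\ln J/\partial\ln U_i=(U_i+d)/(J+d)$. Hence $(U_i+d)U_i^{-\nu}$ has the same value $\mu$ for all $i$. If all $U_i$ equal $r^{-p}$, then comparing \eqref{eq:J} with \eqref{eq:sigma} gives $d\le\lambda\zeta_rr^{-p}$. In that case $J\le\lambda\sigma_rr^{-p}\le\lambda K_p$.

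Otherwise, say $U_1$ is the largest coordinate. The function $t\mapsto(t+d)t^{-\nu}$ is strictly decreasing as long as $t\le\nu(t+d)$, so $\nu(U_1+d)<U_1$. We have $J=U_1+\mu\sum_{i>1}U_i^\nu$. By concavity of $t^\nu$,
\[
J^\nu\le U_1^\nu+\frac{\nu(U_1+d)}{U_1}\sum_{i>1}U_i^\nu\le1 .\qedhere
\]
\end{proof}

\end{document}
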